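# The Limits of Structural Dimension Reduction in Discrete Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural dimension reduction replaces a Bayesian network by a smaller one with the same marginal model on the variables of interest. When the other variables have unrestricted state spaces, a replacement of size depending only on the number of variables of interest is known to exist. We show that this fails completely when all variables have a fixed number $q\ge2$ of states. Networks with $n$ vertices induce $2^{\Theta(n^2)}$ different marginal models on just fourteen variables. Some of these networks cannot be shrunk by more than a constant factor, even if the graph is redrawn, the state spaces are enlarged exponentially, and an inverse polynomial error is allowed. Deciding whether a distribution of fourteen variables is compatible with a given network is NP-hard. The results follow from a construction that makes the wiring of an arbitrarily large hidden network visible in a margin of fixed size. Proofs are collected in the appendix.

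## 1. Introduction

A Bayesian network (BN) describes a family of distributions by a directed acyclic graph (DAG). An analysis often concerns only a small set $R$ of its variables. What the network asserts about them is its marginal model on $R$, and one would like to represent this model by a small network.

Collapsibility does so with induced subgraphs (Xie and Geng, 2009). Heng, Guo and Sun (2026) showed that the smallest collapsible set containing $R$ is its d-convex hull, and computed it in polynomial time. D-convexity has since been applied to decomposition (Heng, Hu and Sun, 2026) and to causal effects (Deng et al., 2026). The hull can be large, however, and its authors list complex networks as a limitation of their method.

A large hull need not mean that the network is irreducible. The hull of the two ends of a long directed path is the whole path, although a single edge gives the same marginal model when all state spaces are equal. This raises the basic question of the subject: *if any replacement network is allowed, can every BN be reduced to a size that depends only on $|R|$?*

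Earlier results suggest that it can. The conditional independences among the variables in $R$ are represented by an ancestral graph on $R$ (Richardson and Spirtes, 2002). Evans (2016) proved that, with unrestricted hidden state spaces, there are only finitely many marginal models on $R$, each needing a bounded number of hidden variables. For discrete $R$, Rosset, Gisin and Wolfe (2018) also bounded the number of states those variables need.

The variables of a given discrete network, though, come with their own state spaces. These impose further constraints, studied for example by Geiger et al. (2001), Mond, Smith and van Straten (2003), Zwiernik and Smith (2011) and Zjawin, Wolfe and Spekkens (2021). In linear models, likewise, edges between hidden variables can affect the margin (Sturma and Drton, 2025). To our knowledge, it has not been determined whether discrete networks induce even infinitely many models on a fixed finite sample space.

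We answer the question negatively for every number $q\ge2$ of states, with $|R|=14$ throughout.

- There are $n^2$ distributions on $R$ such that, for any subset of them, some network with $O(n)$ vertices has a marginal model containing that subset and staying inverse polynomially far from the rest.
- Consequently, no method of reduction improves on the d-convex hull, or on the original network, by more than a constant factor in the worst case.
- Membership in the marginal model is NP-hard, even when every vertex has at most five parents.

Section 2 fixes notation. Section 3 studies a family of stochastic matrices whose products reveal how many factors they have. Section 4 builds a network from these matrices, and Section 5 derives the main results. Section 6 concludes.

## 2. Preliminaries

Fix $q\ge2$, and write $\mathcal X=\{0,\dots,q-1\}$ and $[m]=\{1,\dots,m\}$. All constants may depend on $q$. Unless stated otherwise, every variable takes values in $\mathcal X$.

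For a DAG $G=(V,E)$, let $\mathcal P(G)$ be the family of distributions $\prod_{v}P(x_v\mid x_{pa(v)})$, with arbitrary conditional probability tables (CPTs). For $R\subseteq V$, the *marginal model* $\mathcal P(G)_R$ is the compact set of their margins on $R$. Vertices outside $R$ are *hidden*. We measure distances between distributions in total variation, and distances between models in the corresponding Hausdorff metric.

**Definition 1 (Reduction).** An *$\varepsilon$-reduction* of $G$ onto $R$ is a BN containing the variables in $R$ whose marginal model on $R$ is within distance $\varepsilon$ of $\mathcal P(G)_R$. Its graph and its finite hidden state spaces are arbitrary.

If $H\supseteq R$ is collapsible, meaning that $\mathcal P(G)_H=\mathcal P(G_H)$, then the induced subgraph $G_H$ is a $0$-reduction. Lower bounds for reductions therefore apply in particular to the d-convex hull.

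Stochastic matrices have unit row sums. We identify a permutation $\pi$ with the matrix having ones at the positions $(\omega,\pi(\omega))$, so products act from left to right.

## 3. Tied moves with their properties

Let $\Omega=\mathcal X^5$. A *matching* is a set of $q^2$ arcs $\omega\to\omega'$ in $\Omega$ with $2q^2$ distinct endpoints.

**Definition 2 (Tied move).** For a matching $\mu$ and a *rate* $u\ge0$, the stochastic matrix $L(\mu,u)$ sends the tail of each arc of $\mu$ to its head with probability $1-e^{-u}$. Otherwise it leaves the state unchanged.

With a single arc, these would be the Poisson matrices of the Markov embedding problem (Johansen, 1973). The common rate on several arcs will come from a vertex that cannot see two of the five coordinates.

Let
$$A=\{(0,0,0,c)\to(1,0,0,c):c\in\mathcal X^2\}.$$
Choose three arcs of $A$ and name them $e_0\to e_1$, $e_2\to e_5$ and $e_3\to e_4$. Obtain $B$ from $A$ by replacing these with $e_0\to e_3$, $e_4\to e_5$ and $e_1\to e_2$. Then $A\cup B$ consists of $q^2-3$ isolated arcs and the two paths
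$$e_0\xrightarrow{A}e_1\xrightarrow{B}e_2\xrightarrow{A}e_5,\qquad e_0\xrightarrow{B}e_3\xrightarrow{A}e_4\xrightarrow{B}e_5 .$$
The even involution $\sigma=(e_1\,e_3)(e_2\,e_4)$ interchanges $A$ and $B$.

Let $\preceq$ be the partial order generated by $A\cup B$. Exactly $2q^2$ states are comparable to some other state. A matching is *admissible* if $\omega\prec\omega'$ for each of its arcs $\omega\to\omega'$.

**Lemma 1.** *In an admissible matching $\mu$, the state $e_0$ is a tail. The state $e_2$ is a tail if and only if $\mu=A$, and $e_4$ is a tail if and only if $\mu=B$.*

Consider a product $W=L(\mu_0,u_0)\cdots L(\mu_m,u_m)$ with admissible matchings. Put $\Lambda=\sum_ju_j$. Let $\alpha$ and $\beta$ be the total rates of the factors with $\mu_j=A$ and $\mu_j=B$, respectively.

If every $\mu_j$ is $A$ or $B$, divide $[0,\Lambda]$ into consecutive periods of lengths $u_0,\dots,u_m$. The *path* of the product is the continuous function $\delta$ with $\delta(0)=0$, slope $1$ in the $A$-periods and slope $-1$ in the $B$-periods. Its *switch set* is $\{b\in[m]:\mu_{b-1}\ne\mu_b\}$.

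**Lemma 2.** *We have $W(\omega,\omega')=0$ unless $\omega\preceq\omega'$. Moreover, $\operatorname{tr}W\ge q^5-q^2\Lambda$ and*
$$W(e_0,e_0)=e^{-\Lambda},\qquad W(e_2,e_2)=e^{-\alpha},\qquad W(e_4,e_4)=e^{-\beta}.\tag{1}$$
*If every $\mu_j$ is $A$ or $B$, then*
$$\int_0^\Lambda e^{\delta}=2e^{\alpha}W(e_1,e_2)+e^{\alpha-\beta}-1,\qquad \int_0^\Lambda e^{-\delta}=2e^{\beta}W(e_3,e_4)+e^{\beta-\alpha}-1.\tag{2}$$

**Example 1.** Suppose that $m\ge1$ and $\delta(\Lambda)=0$. The first and last periods contribute $\sinh u_0$ and $\sinh u_m$ to $\int\cosh\delta$. A period of length $u$ on which $\delta$ has midpoint value $c$ contributes $2\sinh(u/2)\cosh c$. By convexity of $\sinh$ on $[0,\infty)$,
$$\int_0^\Lambda\cosh\delta\ \ge\ \sinh u_0+\sinh u_m+\sum_{j=1}^{m-1}2\sinh\frac{u_j}2\ \ge\ 2m\sinh\frac{\Lambda}{2m}.\tag{3}$$
For $\Lambda>0$ the right side decreases strictly in $m$, while the left side is determined by five entries of $W$. A matrix of fixed size can thus certify that arbitrarily many factors were used.

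Equality in (3) requires the step sizes of symmetric splitting (Strang, 1968). We therefore fix
$$h=\log\Big(1+\frac1{40q^2m}\Big),\qquad \lambda=2mh,\qquad (u_0^*,\dots,u_m^*)=(h,2h,\dots,2h,h).$$
Then $h\ge1/(80q^2m)$ and $q^2\lambda\le0.05$. For $I\subseteq[m]$, let $W_I$ be the product with these rates, first matching $A$ and switch set $I$. Let $\delta_I$ be its path. An *interval* is a possibly empty set of consecutive integers.

**Lemma 3.** *For every interval $I\subseteq[m]$ there is $d\in[0,\lambda]$ with the following property. If $\delta$ is a path with rates $u_j^*$ and $\delta(\lambda)=\delta_I(\lambda)$, then*
$$\int_0^\lambda\cosh(\delta-d)-\int_0^\lambda\cosh(\delta_I-d)\ge0.$$
*The difference is at least $h^3/32$ unless the switch set of $\delta$ is $I$.*

## 4. A probe for hidden structure

Let $D$ be any DAG with two designated parentless vertices $t_1,t_2$ and a list $o_1,\dots,o_m$ of other vertices, possibly with repetitions. Write $t\in\mathcal X^2$ for the value of $(t_1,t_2)$.

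**Definition 3 (Demand).** A *demand* $S$ assigns an interval $S(t)\subseteq[m]$ to each $t\in\mathcal X^2$. It is *computable on $D$* if each vertex other than $t_1,t_2$ can be made a deterministic function of its parents so that, for every $b$, the indicator of $b\in S(t)$ is a function of the value of $o_b$.

We attach a network to $D$ that tests this property. Start with seven new parentless vertices: $x$, $z$, and the first vertices of five *wires*. A *gate* is a new vertex appended to one wire. Its parents are the current last vertices of that wire and of two other wires, together with some *side parents*.

For fixed values of its side parents, the CPT of a gate defines a stochastic matrix on the set $\Omega$ of wire values. Up to the order of the coordinates, it has the form $K\otimes \mathrm{Id}$, where $\mathrm{Id}$ acts on the $q^2$ values of the two unread wires. The gate is *reversible* if this matrix is a permutation.

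By Lemma 5 in the appendix, $\sigma$ is a product of reversible gates. Fix one such sequence, padded with identity gates so that every wire receives a gate. A *block* is a sequence of gates with this wiring. A *site* is a gate on wire 1 that reads wires 1, 2 and 3.

**Definition 4 (Probed network).** The DAG $G(D)$ consists of $D$, the seven new vertices, and the sequence
$$\text{site }0,\quad\text{block }1,\quad\text{site }1,\quad\dots,\quad\text{block }m,\quad\text{site }m.$$
Each site has the side parent $x$. Each gate in block $b$ has the side parents $z$ and $o_b$. The set $R$ consists of $x,z,t_1,t_2$ and the first and last vertices of the five wires.

Thus $|R|=14$, and $O(m)$ vertices have been added to $D$, each with at most five parents. Only the graph is prescribed: all CPTs are free.

For a demand $S$, define a distribution $P_S$ on $R$ as follows. The nine parentless vertices in $R$, called the *inputs*, are independent and uniform. Put $I=[m]$ if $z=1$, and $I=S(t)$ otherwise. Given $x,z,t$, the transition matrix from the first to the last wire values is
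$$W_I\,\sigma^{|I|}\quad\text{if }x=1,\qquad\qquad \sigma^{|I|}\quad\text{if }x\ne1.\tag{4}$$
This distribution depends on $m$ and $S$ but not on $D$. Since $e^{-h}$ is rational, it is rational and can be computed in time polynomial in $m$.

**Theorem 1 (Transfer).** *There are constants $C$ and $m_0$ such that, for every $D$ and $S$ with $m\ge m_0$:*

*(i) if $S$ is computable on $D$, then $P_S\in\mathcal P(G(D))_R$;*

*(ii) otherwise, $P_S$ is at distance at least $m^{-C}$ from $\mathcal P(G(D))_R$.*

The parts of (4) have separate roles. The case $x=0$ forces the blocks to be permutations, and the zeros of $W_I$ then force the sites to be tied moves. The case $z=1$ attains equality in (3), which fixes every rate. Sites see neither $z$ nor $t$, so the same rates apply when $z=0$. Lemma 3 then determines which blocks must switch.

## 5. Limits of dimension reduction

For $F\subseteq[n]^2$, let $D_F$ have vertices $t_1,t_2,a_1,\dots,a_n,c_1,\dots,c_n$. Every $a_i$ has parents $t_1,t_2$, and $a_i\to c_j$ is an edge exactly when $(i,j)\in F$. Its list of $m=qn$ vertices consists of $q-1$ copies of $(a_1,\dots,a_n)$ followed by $(c_1,\dots,c_n)$. Put $G_F=G(D_F)$.

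These graphs have a common vertex set $V$ of size $O(n)$, and differ only in edges between hidden vertices.

**Theorem 2.** *There is a constant $C$ such that, for all large $n$, there are strictly positive distributions $P_{ij}$ on $R$, for $(i,j)\in[n]^2$, with the following property. For every $F\subseteq[n]^2$:*

*(i) if $(i,j)\in F$, then $P_{ij}$ is the margin of a strictly positive member of $\mathcal P(G_F)$;*

*(ii) if $(i,j)\notin F$, then $P_{ij}$ is at distance at least $n^{-C}$ from $\mathcal P(G_F)_R$.*

The marginal model on fourteen variables therefore determines all $n^2$ possible edges of $F$. The distinction is also statistically visible. By Hoeffding's inequality, $O(n^{2C})$ observations from $P_{ij}$ suffice, at any fixed confidence level, to reject simultaneously all $G_F$ that lack the edge $a_i\to c_j$.

**Corollary 1 (Incompressibility).** *Networks with at most $\nu$ vertices induce $2^{\Theta(\nu^2)}$ different marginal models on fourteen variables. Moreover, there is $c>0$ such that the following hold for large $n$, for $\varepsilon=n^{-C}/3$, and for all but a fraction $2^{-n^2/2}$ of the sets $F$.*

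*(i) Every $\varepsilon$-reduction of $G_F$ with at most $q^{|V|}$ states per variable has at least $c|V|$ vertices.*

*(ii) Every $\varepsilon$-reduction of $G_F$, whatever its state spaces, has at least $c\log n/\log\log n$ vertices.*

Part (i) allows each new variable as many states as the entire original network has configurations. Its bound is optimal up to the constant, because a network is a reduction of itself.

The corollary also limits approximate reduction. Let $s(\varepsilon)$ be the least number of vertices that suffices for a $q$-state $\varepsilon$-reduction of every $q$-state network onto fourteen variables. For $\varepsilon>0$ it is finite, since the compact subsets of a simplex form a totally bounded space. Part (i) gives $s(\varepsilon)=\Omega(\varepsilon^{-1/C})$ as $\varepsilon\to0$, and $s(0)=\infty$.

**Theorem 3.** *There is a constant $C$ for which the following problem is NP-hard. The input is a DAG $G=(V,E)$ with at most five parents per vertex, a set $R$ of fourteen vertices, and a rational distribution $P$ on $R$. The task is to distinguish $P\in\mathcal P(G)_R$ from $P$ being at distance at least $|V|^{-C}$ from $\mathcal P(G)_R$.*

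With unrestricted hidden states and fixed $|R|$, membership is instead decidable in polynomial time. The latent projection of $G$ then selects one of finitely many fixed semialgebraic sets (Evans, 2016; Rosset et al., 2018).

## 6. Conclusion and Discussion

For discrete BNs, a small set of variables of interest does not guarantee a small equivalent network. The limitation noted for the d-convex hull is, in the worst case, shared by every method that preserves the marginal model. Fixing the hidden state spaces changes the number of marginal models from a constant to $2^{\Theta(n^2)}$, the same order in the exponent as the number of DAGs.

Two questions remain. Our argument rests on inequalities, and it does not decide whether the polynomial equality constraints alone can always be preserved by a discrete network of bounded size. We also do not know whether $s(\varepsilon)$ is bounded above by a polynomial in $1/\varepsilon$.

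**Limitations.** These are worst-case results, and they are consistent with large reductions in practical networks. They concern the whole marginal model, since a single known distribution is always represented by a complete DAG on $R$. We have not tried to minimize the number fourteen or the exponent $C$.

## Appendix

### Basic results

**Lemma 4.** *Every stochastic matrix $K$ has $|\det K|\le1$. If $|\det K|\ge0.9$, there is a unique permutation $\pi$ such that $K(\omega,\pi(\omega))\ge(\det K)^2$ for all $\omega$.*

*Proof.* The squared Euclidean norm of a row is at most its largest entry. By Hadamard's inequality, $(\det K)^2$ is at most the product of the row maxima, and hence at most each of them.

If $|\det K|\ge0.9$, each row therefore has a unique entry of size at least $0.81$. Suppose that two of these entries lie in the same column. The two rows then differ by at most $0.38$ in $\ell_1$ norm. Subtracting one from the other and applying Hadamard's inequality gives $|\det K|\le0.38$, a contradiction. ∎

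The next lemma is a standard fact of reversible computation; see Toffoli (1980) and Boykett, Kari and Salo (2017). We include the usual commutator proof.

**Lemma 5.** *Every even permutation of $\Omega$ is a product of reversible gates.*

*Proof.* Fix two target wires. A gate can transpose two values of the target pair that differ in one coordinate, conditionally on a given value of a third wire. These transpositions generate all permutations of the pair, conditionally on that value.

Let $g,g'$ be permutations of the pair, performed conditionally on events $\mathcal E,\mathcal E'$ concerning the other wires. Their commutator performs $[g,g']$ conditionally on $\mathcal E\cap\mathcal E'$. Every 3-cycle is a commutator of a 3-cycle and a transposition. By induction, every 3-cycle of the pair can be performed conditionally on the values of all three other wires.

We obtain every 3-cycle of $\Omega$ contained in a coordinate plane. Their supports form a connected hypergraph on $\Omega$, so they generate the alternating group. ∎

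The following lemma adapts the Carathéodory argument of Rosset et al. (2018).

**Lemma 6.** *Every marginal model on $R$ of a network with $\nu$ finite hidden variables is also obtained, on the same graph, with at most $q^{14(\nu+2)^\nu}$ states per hidden variable.*

*Proof.* Order the hidden cardinalities as $d_1\le\dots\le d_\nu$, and put $N_i=q^{14}d_1\cdots d_i$. Let $i$ be the first index with $d_i>N_{i-1}^{\nu+1}$. For $j<i$ we have $N_j\le q^{14(\nu+2)^j}$. If there is no such index, the same bound holds for all $j$ and we are done.

Otherwise let $U$ be the set of hidden variables numbered $i,\dots,\nu$, and put $N=N_{i-1}$. Given any CPTs, write each variable in $U$ as a function of its parents and an independent finite noise. The joint law of the variables outside $U$ has $N$ cells and is affine in the law of each noise. By Carathéodory's theorem, we can make the noises take at most $N$ values each, one at a time, without changing that joint law.

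Every variable in $U$ is a function of these noises and the variables outside $U$. It therefore takes at most $N^{\nu+1}$ values with positive probability. Reducing the cardinalities in $U$ to $N^{\nu+1}$ thus loses no marginal distribution, and it cannot create one. ∎

### The proofs of the main conclusions

#### Proof of Lemma 1

The endpoints of an admissible matching are precisely the $2q^2$ states that are comparable to another state. It must therefore contain the isolated arcs of $A\cup B$ and match $e_0,\dots,e_5$ among themselves. The minimal state $e_0$ is a tail.

If $e_2$ is a tail, its head is $e_5$. The only remaining partner for $e_1$ is $e_0$, which leaves $e_3\to e_4$. Hence $\mu=A$. The converse is immediate, and the statement for $e_4$ follows by applying $\sigma$. ∎

#### Proof of Lemma 2

Each factor is triangular with respect to $\preceq$, and hence so is $W$. Its diagonal entry at $\omega$ is $e^{-r(\omega)}$, where $r(\omega)$ is the total rate of the factors in which $\omega$ is a tail. Since $\sum_\omega r(\omega)=q^2\Lambda$, the trace bound follows. Lemma 1 gives (1).

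For (2), view $W$ as the transition matrix of a Markov chain on $[0,\Lambda]$ in which each arc of $\mu_j$ has intensity one during period $j$. Let $\alpha(\tau)$ and $\beta(\tau)$ be the times spent in $A$- and $B$-periods before $\tau$, so that $\delta(\tau)=\alpha(\tau)-\beta(\tau)$.

To start at $e_1$ and end at $e_2$, the chain must jump exactly once. It can leave $e_1$ only in $B$-periods and $e_2$ only in $A$-periods. Thus
$$W(e_1,e_2)=\int_0^\Lambda e^{-\beta(\tau)}e^{-(\alpha-\alpha(\tau))}\,d\beta(\tau)=e^{-\alpha}\int_0^\Lambda e^{\delta(\tau)}\,d\beta(\tau).$$
Substituting $d\beta(\tau)=(d\tau-d\delta(\tau))/2$ gives the first identity. The second is symmetric. ∎

#### Proof of Lemma 3

If $I$ is empty, the condition $\delta(\lambda)=\lambda$ forces $\delta=\delta_I$, and we take $d=0$.

Otherwise write $I=\{p,\dots,p'\}$ and take $d=(2p-2)h$. Periods $b-1$ and $b$ meet at time $\tau_b=(2b-1)h$. There $\delta$ is an odd multiple of $h$, so $|\delta(\tau_b)-d|\ge h$. Since $\delta$ is 1-Lipschitz,
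$$|\delta(\tau)-d|\ \ge\ \max\big\{d-\tau,\ \operatorname{dist}(\tau,2h\mathbb Z),\ |\delta_I(\lambda)-d|-(\lambda-\tau)\big\}.$$
The path $\delta_I$ attains the first bound on $[0,d]$, the second on $[d,2p'h]$, and the third on $[2p'h,\lambda]$. Hence
$$g=|\delta-d|-|\delta_I-d|\ge0,$$
which proves the inequality.

A path switches at $b$ exactly when its distance from $d$ has a corner at $\tau_b$. So if $g\equiv0$, the switch sets agree.

Suppose that $g\not\equiv0$. The function $g$ is 2-Lipschitz, is linear between consecutive multiples of $h$, and takes values in $h\mathbb Z$ at those multiples. Thus $g\ge h/2$ on an interval of length $h/4$. On that interval the integrands differ by at least $\cosh(h/2)-1\ge h^2/8$, which gives the bound $h^3/32$. ∎

#### Proof of Theorem 1

(i) Use deterministic CPTs in $D$ that compute $S$. Let site $j$ perform $L(A,u_j^*)$ if $x=1$, and the identity otherwise. Let block $b$ perform $\sigma$ if $b\in I$, and the identity otherwise. Its gates can determine which case holds from $z$ and $o_b$. Since $\sigma L(A,u)\sigma=L(B,u)$, the resulting transition matrices are those in (4).

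(ii) Suppose that no constants $C,m_0$ work. Then for every integer $k$ there is an instance with $m\ge k$, a demand that is not computable, and CPTs whose margin is within $m^{-k}$ of $P_S$. All statements below refer to sufficiently late members of this sequence.

Call a quantity *negligible* if it is $O(m^{-c})$ for every $c$, uniformly over the indices and outcomes under consideration. Write $\approx$ for equality up to a negligible error. Negligibility is preserved by square roots and by multiplication by powers of $m$, and no power of $h$ is negligible. In a product of stochastic matrices, errors in the factors at most add in the maximum row-sum norm.

For each vertex of $D$ other than $t_1,t_2$, independently draw a random function from its parent configurations to $\mathcal X$, with values distributed according to its CPT. Let $\xi$ be the collection of these functions. The values in $D$ are then determined by $t$ and $\xi$.

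By Markov's inequality, a nonnegative function of $\xi$ with negligible mean is negligible outside an event of negligible probability. We discard a bounded number of such events and condition on the remainder. This changes the means of bounded variables negligibly.

A *setting* is a pair $(z,t)$ with $z\in\{0,1\}$. It determines $I$ as in (4). In each setting, let $M_x(\xi)$ be the product of all gate matrices, multiplied on the right by $\sigma^{|I|}$. Every input configuration has probability $\approx q^{-9}$, so
$$\mathbb E M_0\approx\mathrm{Id},\qquad \mathbb E M_1\approx W_I.\tag{5}$$
After discarding events, we have in every setting
$$M_0\approx\mathrm{Id},\qquad M_1(\omega,\omega')\approx0\quad\text{whenever }\omega\not\preceq\omega'.\tag{6}$$

*Step 1: the blocks are permutations.* By (6), $|\det M_0|\approx1$. Lemma 4 shows that the matrix of each block $b$ has absolute determinant $\approx1$ and is negligibly far from a permutation $\Pi_b$. This permutation is determined by $z$ and the value of $o_b$.

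Let $K_j$ be the matrix of site $j$ when $x=1$. It depends on neither the setting nor $\xi$. Blocks do not see $x$, so
$$M_1\approx K_0\Pi_1K_1\cdots\Pi_mK_m\sigma^{|I|}.$$

Put $\Delta=\prod_j|\det K_j|$, and fix a setting. By (5) and Lemma 2, some retained $\xi$ has $\operatorname{tr}M_1\ge q^5-0.06$. The product of its diagonal entries is then at least $0.94$. By (6), that product is $\approx\det M_1$. Hence $\Delta\ge0.9$.

*Step 2: the sites are tied moves.* By Lemma 4, $K_j=Q_j\rho_j$, where $\rho_j$ is a permutation and every diagonal entry of $Q_j$ is at least $(\det K_j)^2$. The permutation $\rho_j$ marks the entries of $K_j$ exceeding $1/2$. It therefore has the same tensor form as $K_j$, and so $Q_j=\bar Q_j\otimes\mathrm{Id}$.

Put $\Sigma_0=\mathrm{Id}$, $\Sigma_j=\Sigma_{j-1}\rho_{j-1}\Pi_j$ and $Q_j'=\Sigma_jQ_j\Sigma_j^{-1}$. Then
$$M_1\approx Q_0'\cdots Q_m'\,\pi,\qquad \pi=\Sigma_m\rho_m\sigma^{|I|}.$$
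The diagonal entries of $Q_0'\cdots Q_m'$ are at least $\Delta^2$. By (6), $\omega\preceq\pi(\omega)$ for every $\omega$. Following the cycles of $\pi$ shows that $\pi$ is the identity.

Trajectories that move only at step $j$ give
$$(Q_0'\cdots Q_m')(\omega,\omega')\ge\Delta^2Q_j'(\omega,\omega').$$
There is consequently one negligible $\eta$ such that $Q_j'(\omega,\omega')\le\eta$ whenever $\omega\not\preceq\omega'$, for all $j$, all settings and all retained $\xi$.

An off-diagonal entry of $\bar Q_j$ occurs in $Q_j$ on $q^2$ disjoint arcs, one for each value of the unread wires. If it exceeds $\eta$, the preimages of these arcs under $\Sigma_j$ form an admissible matching. All admissible matchings have the same set of endpoints. A second off-diagonal entry exceeding $\eta$ would therefore give the same arcs reversed, contradicting antisymmetry of $\preceq$.

So there is at most one such entry. If there is one, write it as $1-e^{-u_j}$, let $\gamma_j$ be its matching in $Q_j$, and let $\mu_j$ be the preimage of $\gamma_j$ under $\Sigma_j$. If there is none, put $u_j=0$ and $\mu_j=A$. We obtain
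$$M_1\approx L(\mu_0,u_0)\cdots L(\mu_m,u_m),\tag{7}$$
with admissible $\mu_j$. The $\mu_j$ may depend on the setting and on $\xi$, but the $u_j$ and $\gamma_j$ do not.

*Step 3: only $A$ and $B$ matter.* Let $\Lambda,\alpha,\beta$ be the totals for the product in (7). Let $\alpha^*,\beta^*$ be those for $W_I$, so that $\alpha^*+\beta^*=\lambda$. Equations (1) and (5) give
$$\Lambda\approx\lambda,\qquad \mathbb Ee^{-(\alpha-\alpha^*)}\approx1,\qquad \mathbb Ee^{-(\beta-\beta^*)}\approx1.$$
With $\phi(y)=e^{-y}-1+y$, it follows that
$$\mathbb E\big[\phi(\alpha-\alpha^*)+\phi(\beta-\beta^*)+(\Lambda-\alpha-\beta)\big]\approx0.$$
All three terms are nonnegative, and $\phi(y)\ge y^2/3$ for $|y|\le1$. After discarding events, we have $\alpha\approx\alpha^*$ and $\beta\approx\beta^*$, and the factors with matchings other than $A$ and $B$ have negligible total rate.

Replace those other matchings by $A$, which preserves (7), and let $\delta$ be the resulting path. By (2) and (5),
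$$\delta(\Lambda)\approx\delta_I(\lambda),\qquad \mathbb E\int_0^\Lambda e^{\pm\delta}\approx\int_0^\lambda e^{\pm\delta_I}.\tag{8}$$

*Step 4: the rates are fixed.* Take $z=1$. Then $\delta_I(\lambda)=0$ and $\int\cosh\delta_I=2m\sinh h$. Let $y_1,\dots,y_{2m}$ list $u_0$, $u_m$, and two copies of each $u_j/2$ with $0<j<m$.

As $\delta(\Lambda)\approx0$, the first inequality in (3) holds up to a negligible error. By (8), $\sum_i\sinh y_i$ exceeds $2m\sinh h$ at most negligibly. Also $\sum_i(y_i-h)=\Lambda-\lambda\approx0$. For $y\ge0$,
$$\sinh y-\sinh h-(y-h)\cosh h=\int_h^y(y-s)\sinh s\,ds\ \ge\ \frac{(y-h)^2(y+2h)}6\ \ge\ \frac h3(y-h)^2.$$
Summing over $i$ shows that $y_i\approx h$. Thus $u_j\approx u_j^*$ for all $j$.

In particular, no rate is negligible. The replacement in Step 3 was therefore void in every setting, and every $\gamma_j$ is defined. We may now use the rates $u_j^*$ in the definition of $\delta$ without affecting (8).

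*Step 5: the demand is computable.* Take $z=0$ and any $t$, so that $I=S(t)$. The endpoints $\delta(\lambda)$ and $\delta_I(\lambda)$ are multiples of $h$, and by (8) they are equal.

The difference of integrals in Lemma 3 is nonnegative, and by (8) it has negligible mean. After discarding events, it is less than $h^3/32$. Hence there is a single $\xi$ for which the switch set equals $S(t)$ for every $t$.

Finally, $\mu_{b-1}=\mu_b$ holds exactly when the permutation $\rho_{b-1}\Pi_b$ carries $\gamma_{b-1}$ onto $\gamma_b$. With $z=0$, this condition depends on $t$ only through the value of $o_b$. The functions in $\xi$ therefore compute $S$ on $D$, a contradiction. ∎

#### Proof of Theorem 2

Index the occurrence of $a_l$ in the $r$th copy of $(a_1,\dots,a_n)$ by $(r,l)$, and the occurrence of $c_j$ by $(q,j)$. These indices appear in lexicographic order. Since $2q\le q^2$, we can choose distinct values $\circ$, $\ast$ and $r^-,r^+$, for $r\in[q-1]$, in $\mathcal X^2$.

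For a pair $(i,j)$, define a demand $S=S_{ij}$ by
$$S(r^-)=\{(r,l):l<i\},\qquad S(r^+)=\{(r,l):l>i\},\qquad S(\ast)=\{(q,j)\},$$
and $S(t)=\emptyset$ for all other $t$, including $\circ$. All these sets are intervals. We claim that $S$ is computable on $D_F$ if and only if $(i,j)\in F$.

Suppose that $(i,j)\in F$. Set $a_l(r^-)=r$ for $l<i$, set $a_l(r^+)=r$ for $l>i$, and set $a_i(\ast)=1$. Let all other values of the $a_l$ be zero, and let $c_j$ copy $a_i$. For $r<q$ and $l\ne i$, we have $(r,l)\in S(t)$ exactly when $a_l=r$. Also $(q,j)\in S(t)$ exactly when $c_j=1$. The remaining indicators vanish identically, so $S$ is computable.

Conversely, suppose that $S$ is computable, and let $l\ne i$. The vector of indicators of $(r,l)\in S(t)$, for $r\in[q-1]$, is a function of $a_l$. It takes $q-1$ distinct nonzero values, and it is zero at both $\circ$ and $\ast$. Only one state of $a_l$ remains for these two inputs, so $a_l(\circ)=a_l(\ast)$. But $c_j$ must distinguish $\circ$ from $\ast$. Hence $a_i$ is a parent of $c_j$, which proves the claim.

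By Theorem 1, $P_{S_{ij}}$ belongs to the marginal model of $G_{\{(i,j)\}}$. It is at distance at least $(qn)^{-C}$ from that of every $G_F$ with $(i,j)\notin F$. Perturb its CPTs in $G_{\{(i,j)\}}$ so that they become strictly positive and the margin moves by less than half this distance. Call the new margin $P_{ij}$.

If $(i,j)\in F$, the same joint distribution belongs to $\mathcal P(G_F)$, since additional parents can be ignored. Enlarging $C$ completes the proof. ∎

#### Proof of Corollary 1

By Theorem 2, the $2^{n^2}$ models $\mathcal P(G_F)_R$ are pairwise at distance at least $n^{-C}>2\varepsilon$. They use $O(n)$ vertices, and there are at most $2^{\nu^2}$ DAGs on $\nu$ labelled vertices. As smaller networks can be padded with isolated vertices, the first assertion follows.

A given marginal model is within $\varepsilon$ of at most one $\mathcal P(G_F)_R$. It therefore suffices to count the models of small networks.

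With at most $\nu$ vertices and at most $q^{|V|}$ states per variable, there are at most $2^{\nu^2}q^{\nu|V|}$ models. With at most $\nu$ hidden variables of arbitrary finite cardinalities, Lemma 6 gives at most
$$2^{(\nu+14)^2}q^{14\nu(\nu+2)^\nu}$$
models. For small $c$ and large $n$, the first count is at most $2^{n^2/2-1}$ when $\nu\le c|V|$. The second satisfies the same bound when $\nu\le c\log n/\log\log n$. Together they account for at most $2^{n^2/2}$ of the sets $F$. ∎

#### Proof of Theorem 3

We reduce from graph 3-colourability, which is NP-complete (Garey, Johnson and Stockmeyer, 1976). The encoding of colours by functions of common inputs is in the spirit of the network coding reductions of Rasala Lehman and Lehman (2004).

Given an undirected graph, construct $D$ as follows. Each graph vertex $v$ gives a vertex $a_v$ with parents $t_1,t_2$. Each edge $e=\{v,w\}$ and each $i\in[3]$ give a vertex $c_{i,e}$ with parents $a_v,a_w$.

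The list $o_1,\dots,o_m$ consists of $q+1$ consecutive groups. For $i\le3$, group $i$ lists all the $c_{i,e}$. Each of the other $q-2$ groups lists all the $a_v$. Choose distinct inputs $s_1,\dots,s_{q+1}\in\mathcal X^2$, and let $S(s_i)$ be the set of positions in group $i$. Treat every other input exactly as $s_1$.

Suppose that the graph has a proper 3-colouring. For $i\le3$, let $a_v(s_i)$ indicate that $v$ has colour $i$. For $i\ge4$, put $a_v(s_i)=i-2$. Each $a_v$ recognizes each of $s_4,\dots,s_{q+1}$. For every edge $\{v,w\}$, the pair $(a_v,a_w)$ distinguishes all of $s_1,\dots,s_{q+1}$. Thus $S$ is computable.

Conversely, suppose that $S$ is computable. Each $a_v$ must reserve $q-2$ states for $s_4,\dots,s_{q+1}$, so it takes equal values on some pair among $s_1,s_2,s_3$. Colour $v$ by such a pair. If both ends of an edge $e$ had the colour $\{s_i,s_j\}$, then $c_{i,e}$ could not distinguish $s_i$ from $s_j$, contrary to the demand. So the colouring is proper.

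Adding isolated edges to the graph ensures that $m\ge m_0$. The network $G(D)$ and the distribution $P_S$ can be constructed in polynomial time, every vertex has at most five parents, and $m\le|V|$. Theorem 1 gives the required gap. ∎
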